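# A Note on Lipschitz Hessians and an Order-Three Barrier for Matrix Fischer-Burmeister Merit Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the cubed Schatten 3-norm of the matrix-valued Fischer-Burmeister function has a globally Lipschitz Hessian, whose best constant on $n\times n$ matrices grows like $\log n$. We also show that order three is a barrier, in the following sense. For $p>1$, consider orthogonally invariant matrix extensions of the $p$th power of the modulus of the scalar Fischer-Burmeister function. We require them to keep its order of smoothness, its growth, its leading-order symmetry about strictly complementary pairs, and its lack of spurious stationary points on monotone problems. Such extensions exist for all $n$ if and only if $p\le 3$.

## 1 Introduction

A standard way to solve a nonlinear complementarity problem (NCP) is to minimize a merit function built from the Fischer-Burmeister function (FB function) $\phi(x,y)=(x^2+y^2)^{1/2}-x-y$. Tseng [12] carried this approach over to the semidefinite complementarity problem (SDCP), which asks for a symmetric matrix $X$ with
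$$X\succeq0,\qquad F(X)\succeq 0,\qquad \langle X,F(X)\rangle=0 .$$
He proved that the squared norm of the matrix FB function $\Phi$ is differentiable, and that its stationary points are solutions when $F$ is monotone. Sim, Sun and Ralph [10] proved that its gradient is Lipschitz continuous. Their result was extended to Euclidean Jordan algebras in [6], and semismoothness of the gradient was obtained for the Lorentz cone in [2]. It is also known that $\Phi$ is strongly semismooth [11] and has the same growth as the natural residual [1].

These results suggest that nothing is lost in passing from NCP to SDCP, but none of them gives a continuous Hessian. Methods such as cubic regularization [8] require a Lipschitz one. For NCP this is easy to arrange: $|\phi|^p$ is as smooth as we like for large $p$, and keeps the other good properties of $\phi^2$. To our knowledge, it has remained open whether the same can be done for matrices.

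In this note, we show that it can be done up to $p=3$ and no further. Definition 2.2 lists the five properties that we ask of a matrix extension.

- For $1<p\le3$, the function $\Psi_p=\frac1p\mathrm{Trace}|\Phi|^p$ has all five (Theorem 3.2). The Hessian of $\Psi_3$ is globally Lipschitz, and its best constant in the Frobenius norm has exact order $\log (2n)$ (Theorem 3.1).
- For $p>3$, no function of two $2\times2$ matrices has all five, whether or not it is built from $\Phi$ (Theorem 4.1). The same is true for extensions of any scalar merit function with the same leading term at $(1,0)$.
- For $p>3$, either the smoothness or the stationary point property can be kept together with the remaining three (Theorem 3.2 and Proposition 4.1).

The barrier is therefore a conflict between smoothness and the absence of spurious stationary points. It does not come from the Schatten norms, which are as smooth as their vector counterparts [9]. Our negative result says nothing about merit functions that do not reduce to a sum on diagonal matrices. It also uses a symmetry condition, (P5) below, and we do not know whether that condition can be dropped.

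We write $S^n$ for the real symmetric $n\times n$ matrices, with $\langle X,Y\rangle=\mathrm{Trace}(XY)$. The Frobenius and operator norms are $\|\cdot\|$ and $\|\cdot\|_{\rm op}$, and $\|(U,V)\|^2=\|U\|^2+\|V\|^2$. For $X\in S^n$, the eigenvalues are $\lambda_1(X)\ge\dots\ge\lambda_n(X)$, and $|X|=(X^2)^{1/2}$, $[X]_+=(X+|X|)/2$. For a function $\gamma$ on $S^n$, its conjugate is $\gamma^*(P)=\sup_V\{\langle P,V\rangle-\gamma(V)\}$. The letters $c,c'$ denote positive constants that may change from line to line. They are absolute in Section 3.

## 2 Preliminaries

Throughout, $p>1$ and $k:=\lceil p\rceil-1$, so that $0<p-k\le1$.

**Definition 2.1** *For $X,Y\in S^n$, the FB function, its $p$th power merit function and the natural residual are*
$$\Phi(X,Y):=(X^2+Y^2)^{1/2}-X-Y,\qquad \Psi_p:=\tfrac1p\mathrm{Trace}|\Phi|^p,\qquad N(X,Y):=Y-[Y-X]_+ .$$

Both $\Phi$ and $N$ vanish exactly when $X,Y\succeq0$ and $\langle X,Y\rangle=0$; see [12].

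**Definition 2.2** *A function $\Theta:S^n\times S^n\to\Re$ is a faithful extension of order $p$ of $\psi:\Re^2\to\Re$ if it has the following properties.*

- **(P1)** *Extension: $\Theta(QXQ^T,QYQ^T)=\Theta(X,Y)$ for orthogonal $Q$, and $\Theta(X,Y)=\sum_i\psi(X_{ii},Y_{ii})$ for diagonal $X,Y$.*
- **(P2)** *Growth: $c_1\|N\|^p\le\Theta\le c_2\|N\|^p$ everywhere, for some $c_1,c_2>0$.*
- **(P3)** *Smoothness: $\Theta\in C^k$, and $\nabla^k\Theta$ is Hölder continuous with exponent $p-k$ on bounded sets.*
- **(P4)** *Stationary points: for every differentiable monotone $F:S^n\to S^n$, each stationary point of $X\mapsto\Theta(X,F(X))$ solves the SDCP.*
- **(P5)** *Symmetry: for each $X\succ0$, $\ \Theta(X+U,V)-\Theta(X-U,-V)=o(\|(U,V)\|^p)$.*

For $p=2$, (P3) is the property established in [10]. Given (P2), condition (P5) is automatic if $\Theta$ is the $p$th power of any norm of a map that is differentiable at the strictly complementary pairs $(X,0)$, $X\succ0$. It is also automatic if $p$ is an even integer and $\Theta$ is $p$ times differentiable at those pairs.

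As in [10], we work with a smoothed square root. Let $\epsilon\ge0$ and
$$C:=(X^2+Y^2+\epsilon I)^{1/2},\qquad R:=C-X-Y,$$
and suppose $C\succ0$. Put $\mathcal L_A(B):=AB+BA$ for square matrices $A,B$. A prime on a matrix or a trace denotes differentiation along the line $(X+sU,Y+sV)$ at $s=0$. Differentiating $C^2$ three times gives
$$\begin{aligned}\mathcal L_C(C')&=\mathcal L_X(U)+\mathcal L_Y(V),\\ \mathcal L_C(C'')&=K:=2(U^2+V^2-C'^2),\\ \mathcal L_C(C''')&=-3(C'C''+C''C').\end{aligned}\tag{1}$$

For smooth $g:\Re\to\Re$, let $\Gamma_j$ be the $j$th derivative of $R\mapsto\mathrm{Trace}\,g(R)$. In a basis where $R=\mathrm{diag}(r_1,\dots,r_n)$, the Daleckii-Krein formulas [5, Section 6.6] read
$$\Gamma_2[A,B]=\sum_{i,j} g'[r_i,r_j]A_{ij}B_{ij},\qquad \Gamma_3[A,A,A]=2\sum_{i,j,l}g'[r_i,r_j,r_l]A_{ij}A_{jl}A_{li},\tag{2}$$
where $g'[\,\cdot\,]$ denotes divided differences. Set $T:=\mathrm{Trace}\,g(R)$ and $W:=\mathcal L_C^{-1}(g'(R))$. Since $R''=C''$ and $R'''=C'''$, the chain rule and (1) give
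$$\begin{aligned}T'&=\langle g'(R),R'\rangle,\\ T''&=\Gamma_2[R',R']+\langle W,K\rangle,\\ T'''&=\Gamma_3[R',R',R']+3\Gamma_2[R',C'']-6\,\mathrm{Trace}(WC''C').\end{aligned}\tag{3}$$

We pass from smooth $g$ to $|t|^p/p$ by a dyadic decomposition. Fix a smooth $\chi$, supported in $\{1/2\le|t|\le2\}$, with $\sum_{j\in\mathbb Z}\chi(2^{-j}t)=1$ for $t\ne0$. Let $g_0(t):=\chi(t)|t|^p/p$.

**Lemma 2.1** *Let $r_1,\dots,r_n$ be continuous functions on a Euclidean space, positively homogeneous of degree one. Suppose $T_0:=\sum_ig_0(r_i)$ has bounded derivatives up to order $k$ and $\nabla^kT_0$ is globally Lipschitz. Then $\sum_i|r_i|^p/p$ is $C^k$, and its $k$th derivative is globally Hölder continuous with exponent $p-k$.*

**Proof.** The function equals $\sum_jT_j$, where $T_j(z)=2^{jp}T_0(2^{-j}z)$. On a bounded set, $T_j=0$ for large $j$. Since $\nabla^lT_j=O(2^{j(p-l)})$ for $l\le k$, the series converges there in $C^k$. Also,
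$$\|\nabla^kT_j(z)-\nabla^kT_j(\tilde z)\|\le c\min\{2^{j(p-k)},\,2^{j(p-k-1)}\|z-\tilde z\|\}.$$
If $p<k+1$, these bounds sum to $O(\|z-\tilde z\|^{p-k})$. If $p=k+1$, all the $\nabla^kT_j$ have the same Lipschitz constant, and near any point at most $3n$ terms of a finite partial sum are nonzero. Hence the $k$th derivatives of the partial sums are uniformly Lipschitz. **QED**

## 3 The proof for $p\le3$

**Lemma 3.1** *If $C\succ0$ and $\|(U,V)\|\le1$, then*
$$\|RC^{-1}\|_{\rm op}\le3,\qquad\|C'\|\le2,\qquad\|R'\|\le4,\qquad\|CC''\|\le\mathrm{Trace}|K|\le10 .$$
*Moreover, $\|\mathcal L_C^{-1}(CM)\|_{\rm op}\le c\log(2n)\|M\|_{\rm op}$ for every $M\in\Re^{n\times n}$.*

**Proof.** Take $C=\mathrm{diag}(\lambda_1,\dots,\lambda_n)$ with decreasing entries. The map $M\mapsto\mathcal L_C^{-1}(CM)=C\mathcal L_C^{-1}(M)$ multiplies $M_{ij}$ by $\lambda_i/(\lambda_i+\lambda_j)$, so it does not increase the Frobenius norm. This observation also underlies [10, Lemma 3.3].

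Since $X^2+Y^2\preceq C^2$, the $n\times2n$ matrix $C^{-1}[X\ \ Y]$ has operator norm at most one. This gives the first bound and, by (1), $\|C'\|\le2\|C^{-1}(XU+YV)\|\le2$. The bounds on $R'$, $K$ and $CC''=C\mathcal L_C^{-1}(K)$ follow.

The last estimate is classical (compare [3]), and we recall the argument. Let $\mu_{ij}=1/(1+e^{|\log\lambda_i-\log\lambda_j|})$. The multiplier $\lambda_i/(\lambda_i+\lambda_j)$ equals $1-\mu_{ij}$ for $i\le j$ and $\mu_{ij}$ for $i>j$. The function $1/(1+e^s)$ is convex and decreases to zero on $[0,\infty)$, so $(\mu_{ij})\succeq0$ by Pólya's criterion. By Schur's theorem, entrywise multiplication by $(\mu_{ij})$ has norm at most $1/2$ with respect to $\|\cdot\|_{\rm op}$. Finally, triangular truncation has norm $O(\log (2n))$ [7]. **QED**

**Lemma 3.2** *Let $g$ be smooth with $g'(0)=g''(0)=0$, and let $m_j=\sup|g^{(j)}|\in[0,\infty]$. Under the assumptions of Lemma 3.1,*
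$$|T'|\le4\sqrt n\,m_1,\qquad|T''|\le c\,m_2,\qquad|T'''|\le c\,m_3\log(2n),$$
*and*
$$|T'''+6\,\mathrm{Trace}(WC''C')|\le c\,m_3,\qquad \|WC^{-1}\|_{\rm op}\le c\,m_3\log(2n).\tag{4}$$

**Proof.** The bound on $T'$ is immediate from (3).

From $R^2\preceq9C^2$ and the operator monotonicity of the square root, we get $\pm g'(R)\preceq m_2|R|\preceq3m_2C$. The map $\mathcal L_C^{-1}(B)=\int_0^\infty e^{-sC}Be^{-sC}ds$ preserves order, so $\|W\|_{\rm op}\le3m_2/2$. With (2), (3) and Lemma 3.1, this bounds $T''$.

Next, (2) gives $|\Gamma_3[R',R',R']|\le m_3\|R'\|^3$. Because $g''(0)=0$, we have $|g'[r_i,r_j]|\le m_3(|r_i|+|r_j|)$. Therefore
$$|\Gamma_2[R',C'']|\le2m_3\|R'\|\,\|RC''\|\le6m_3\|R'\|\,\|CC''\| .$$
This proves the first part of (4).

Since $|g'(t)|\le m_3t^2/2$, the matrix $M=C^{-1}g'(R)C^{-1}$ satisfies $\|M\|_{\rm op}\le9m_3/2$. As $WC^{-1}=\mathcal L_C^{-1}(CM)$, Lemma 3.1 gives the second part of (4). The bound on $T'''$ now follows from
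$$|\mathrm{Trace}(WC''C')|\le\|WC^{-1}\|_{\rm op}\|CC''\|\,\|C'\| .$$
**QED**

The next lemma shows that the logarithm in (4) is needed.

**Lemma 3.3** *Let $\epsilon=0$ and $g(t)=t^3/3$. For every $m$, there are $X,Y\in S^m$ with $C\succ0$, $R\succ0$ and $\|WC^{-1}\|_{\rm op}\ge c\log m-c'$.*

**Proof.** Define $J\in S^m$ by $J_{jl}=\frac1{2\pi}\int_{-\pi/2}^{\pi/2}e^{\mathrm i(j-l)\theta}d\theta$. Then $0\prec J\preceq I$. Write $J/9=A^TA$, with $A$ upper triangular and with positive diagonal. Since $\|I-A\|_{\rm op}\le4/3<\sqrt2$, there is an upper triangular $B$ with $(I-A)^T(I-A)+B^TB=2I$. The upper triangular matrices $A_\pm=(I-A\pm B)/2$ satisfy
$$A_+^TA_++A_-^TA_-=I,\qquad I-A_+-A_-=A .$$

Let $\Lambda=\mathrm{diag}(\delta,\delta^2,\dots,\delta^m)$, where $\delta\downarrow0$. Define $X,Y\in S^m$ by $X_{jl}=(A_+)_{jl}\delta^l$ and $Y_{jl}=(A_-)_{jl}\delta^l$ for $j\le l$. Then $X\Lambda^{-1}\to A_+$ and $Y\Lambda^{-1}\to A_-$.

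We use the following fact twice. If $M$ is symmetric and $M\Lambda^{-1}$ stays bounded, then every cluster point of $M\Lambda^{-1}$ is upper triangular. Indeed, $(M\Lambda^{-1})_{jl}=\delta^{j-l}(M\Lambda^{-1})_{lj}$.

Since $\Lambda^{-1}C^2\Lambda^{-1}\to I$, each cluster point of $C\Lambda^{-1}$ is orthogonal and upper triangular, with nonnegative diagonal. Hence $C\Lambda^{-1}\to I$, and both $R\Lambda^{-1}$ and $RC^{-1}$ tend to $A$. By the symmetry of $R$, the matrix $\Lambda^{-1/2}R\Lambda^{-1/2}$ tends to the diagonal part of $A$. So $C\succ0$ and $R\succ0$ for small $\delta$.

By (4), $WC^{-1}$ stays bounded. Let $Z$ be a cluster point. It is also a cluster point of $W\Lambda^{-1}$, so it is upper triangular. From $CW+WC=R^2$ we get $Z+Z^T=A^TA=J/9$, which determines $Z$. For the complex unit vector $\xi$ with $\xi_j=\mathrm i^j/\sqrt m$,
$$9\,\mathrm{Im}(\xi^*Z\xi)=\sum_{l<m,\ l\text{ odd}}\frac{1-l/m}{\pi l}\ge\frac{\log m}{2\pi}-1 .$$
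Taking $\delta$ small proves the lemma. **QED**

**Theorem 3.1** *$\Psi_3$ is twice continuously differentiable on $S^n\times S^n$, and its Hessian is globally Lipschitz continuous. The best Lipschitz constant $L_n$, with respect to the Frobenius norm, satisfies*
$$c\log(2n)\le L_n\le c'\log(2n).$$

**Proof.** For $\epsilon>0$, define $g$ by $g(0)=g'(0)=0$ and $g''(t)=2((t^2+\epsilon^2)^{1/2}-\epsilon)$, so that $m_3\le2$. Then $T$ is smooth on $S^n\times S^n$. By Lemma 3.2 and polarization, $\|\nabla^3T\|\le c'\log(2n)$ everywhere. As $\epsilon\downarrow0$, $T\to\Psi_3$ uniformly on bounded sets, and hence in $C^2$ on bounded sets by the Arzelà-Ascoli theorem. This proves the upper bound.

For the lower bound, let $n\ge2$. Take $X_0,Y_0\in S^{n-1}$ from Lemma 3.3, with associated matrices $C_0,W_0$, and put $Z_0=W_0C_0^{-1}$. For $\eta>0$ and unit vectors $u,v\in\Re^{n-1}$, let
$$X=\mathrm{diag}(X_0,-\eta),\quad Y=\mathrm{diag}(Y_0,0),\quad U=\begin{bmatrix}0&u\\u^T&0\end{bmatrix},\quad V=\begin{bmatrix}0&v\\v^T&1\end{bmatrix}.$$
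Near $(X,Y)$ we have $C\succ0$ and $R\succ0$, so $\Psi_3=T$ with $\epsilon=0$ and $g(t)=t^3/3$. Thus (4) gives $|\mathrm{Trace}(WC''C')|\le c(L_n+1)$.

Here $W=\mathrm{diag}(W_0,2\eta)$. By (1), $C'$ has zero diagonal blocks, and the upper right blocks of $C'$ and $C''$ are, respectively,
$$(C_0+\eta I)^{-1}(X_0u+Y_0v-\eta u)\qquad\text{and}\qquad2(C_0+\eta I)^{-1}v .$$
Letting $\eta\downarrow0$ gives
$$|(X_0u+Y_0v)^TC_0^{-1}Z_0v|\le c(L_n+1).$$
Comparing $u$ with $-u$, we obtain $\|X_0C_0^{-1}Z_0\|_{\rm op}\le c(L_n+1)$. Exchanging the roles of $X$ and $Y$ gives the same bound for $Y_0C_0^{-1}Z_0$. Since $X_0^2+Y_0^2=C_0^2$, it follows that $\|Z_0\|_{\rm op}\le c(L_n+1)$. Lemma 3.3 and the inequality $L_n\ge L_1>0$ finish the proof. **QED**

**Theorem 3.2** *For every $n$ and $p>1$, $\Psi_p$ is continuously differentiable and has properties (P1), (P2), (P4) and (P5), with $\psi=|\phi|^p/p$.*

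*(a) If $p\le3$, then $\Psi_p$ is a faithful extension of order $p$, and the Hölder estimate in (P3) is global.*

*(b) If $p>3$, then $\Psi_p$ has a locally Lipschitz Hessian, but for $n\ge2$ it is not three times differentiable everywhere.*

**Proof.** Apply Lemma 3.2 to $g_0$ and let $\epsilon\downarrow0$. This shows that $T_0=\mathrm{Trace}\,g_0(\Phi)$ has bounded first and second derivatives and a globally Lipschitz Hessian. For $p\le3$, Lemma 2.1 with $r_i=\lambda_i(\Phi)$ gives (P3) globally. For $p>3$, the Hessians of the terms $T_j$ in its proof have Lipschitz constants $O(2^{j(p-3)})$. These are summable as $j\to-\infty$, so $\nabla^2\Psi_p$ is locally Lipschitz.

Property (P1) is clear, and (P5) holds because $\Phi$ is analytic where $X^2+Y^2\succ0$. From now on $\epsilon=0$. Direct expansion, together with $C\succeq|X|$ and $C\succeq|Y|$, gives
$$C-X\succeq0,\qquad C-Y\succeq0,\qquad(C-X)(C-Y)+(C-Y)(C-X)=\Phi^2 .\tag{5}$$

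Property (P2) follows from [1]; here is a short proof. Put $S=X+Y$, $D=X-Y$ and $E=S+2\Phi=2C-S\succeq0$. Then $E^2=D^2+2\Phi^2$, so $E\succeq|D|$ and
$$\|E-|D|\|^2\le\mathrm{Trace}(E^2-D^2)=2\|\Phi\|^2.$$
Since $2N=S-|D|=(E-|D|)-2\Phi$, the number $2\|N\|$ lies between $(2-\sqrt2)\|\Phi\|$ and $(2+\sqrt2)\|\Phi\|$.

For (P4), we follow Tseng's approach to $p=2$ and bound the inner product of the partial gradients. Let $g(t)=|t|^p/p$. Where $C\succ0$, (1) gives $\nabla_X\Psi_p=-\mathcal L_{C-X}(W)$ and $\nabla_Y\Psi_p=-\mathcal L_{C-Y}(W)$. By (5),
$$\langle\nabla_X\Psi_p,\nabla_Y\Psi_p\rangle=2\,\mathrm{Trace}((C-X)W(C-Y)W)+\|\Phi W\|^2\ge\|\Phi W\|^2 .$$
Also $p\Psi_p=\langle\Phi,\mathcal L_C(W)\rangle\le2\|\Phi W\|\,\|C\|$. Hence
$$4\|(X,Y)\|^2\langle\nabla_X\Psi_p,\nabla_Y\Psi_p\rangle\ge p^2\Psi_p^2,$$
and by continuity this holds everywhere. At a stationary point, monotonicity gives
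$$\langle\nabla_X\Psi_p,\nabla_Y\Psi_p\rangle=-\langle\nabla_Y\Psi_p,F'(X)\nabla_Y\Psi_p\rangle\le0.$$
So $\Psi_p=0$ there.

Finally, let $p>3$ and $n=2$; for larger $n$, pad with zeros. Take $X=V=0$, $Y=\mathrm{diag}(-1,y)$ with small $y\ne0$, and $U=\begin{bmatrix}0&1\\1&0\end{bmatrix}$. With $r=|y|-y$, formula (3) gives
$$T''=2g'[2,r]+g'(2)+g'(r)/|y|=2^p+2^{p-1}\max\{-y,0\}+o(|y|).$$
This is not differentiable at $y=0$. **QED**

In particular, if $F$ is affine and monotone, then $X\mapsto\Psi_3(X,F(X))$ has a globally Lipschitz Hessian, as required in [8], and all its stationary points solve the SDCP.

## 4 The proof for $p>3$

We now show that no other choice of extension removes the difficulty. Let $n=2$ and $p>3$, so that $k\ge3$. Put $\sigma=p/(p-1)$, and note that
$$2<2\sigma<3 .$$
Up to the end of the proof of Theorem 4.1, we assume that $\Theta$ is a faithful extension of order $p$ of some $\psi$ with
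$$\lim_{y\to0}\psi(1+y,y)/|y|^p=1/p .\tag{6}$$
Constants may now depend on $\Theta$. Since $\psi(x,y)=\Theta(xI,yI)/2$, we have $\psi(x,0)=0$ for $x\geq0$.

The idea is as follows. Property (P4) makes a partial conjugate of $\Theta$ monotone along lines. Together with (P5), this transports information from $(I,0)$, where (P1) determines $\Theta$, to a degenerate complementary pair. There it forces a term of order $|\beta|^{2\sigma}$ in a small off-diagonal parameter $\beta$, which (P3) rules out.

For $t>0$ and $D,V,P\in S^2$, define
$$\Xi_t(D,V):=t^{-p}\Theta(D+tV,tV),\qquad h_t(D,P):=\max_V\{\langle P,V\rangle-\Xi_t(D,V)\}.$$
With $V_0=[-D]_+/t$, property (P2) becomes
$$c_1\|V-V_0\|^p\le\Xi_t(D,V)\le c_2\|V-V_0\|^p .\tag{7}$$
So the maximum is attained, and every maximizer satisfies $c_1\|V-V_0\|^{p-1}\le\|P\|$.

As long as $V_0$ stays bounded, this has three consequences. The convex functions $h_t(D,\cdot)$ are uniformly Lipschitz on bounded sets. Locally uniform convergence of functions obeying (7) implies convergence of their conjugates. Cluster points of maximizers are maximizers for the limit. We also recall that a maximizer for $P$ is a subgradient of the conjugate at $P$.

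**Lemma 4.1** *For all $t,D,P$, the function $\tau\mapsto h_t(D+\tau P,P)$ is nonincreasing on $\Re$.*

**Proof.** Let $A=\nabla_X\Theta$ and $B=\nabla_Y\Theta$ at any point $(X,Y)$. We claim that $\langle A,B\rangle\ge0$. Otherwise there is a self-adjoint positive definite operator $\mathcal M$ on $S^2$ with $\mathcal MB=-A$. For $F(Z)=Y+\mathcal M(Z-X)$, the point $X$ is then stationary. It is not a solution, because $\nabla\Theta$ vanishes at the zeros of $\Theta$. This contradicts (P4).

Now let $V$ be a maximizer in $h_t(D,P)$, and evaluate $A,B$ at $(D+tV,tV)$. Then $P=t^{1-p}(A+B)$ and $\nabla_D\Xi_t=t^{-p}A$, so $\langle\nabla_D\Xi_t,P\rangle\ge0$. By Danskin's theorem, the continuous function in the lemma has a nonpositive right derivative everywhere. **QED**

**Lemma 4.2** *If $D\succ0$ and $P\succeq0$, then $h_t(D,P)\to h(P):=\frac1\sigma\mathrm{Trace}\,P^\sigma$ as $t\downarrow0$.*

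**Proof.** By (P5), $h_t(D,P)-h_t(D,-P)\to0$ for every $D\succ0$ and $P\in S^2$. Suppose that $\tau>0$ and $\tilde D=D+\tau P\succ0$. Lemma 4.1 gives
$$h_t(\tilde D,P)\le h_t(D,P),\qquad h_t(D,-P)\le h_t(\tilde D,-P).$$
Consequently,
$$h_t(D,P)-h_t(\tilde D,P)\to0.\tag{8}$$

If $P\succeq0$, then every $\tau>0$ is allowed. Write $\tilde D=I+\tau P_\tau$, where $P_\tau=P+(D-I)/\tau$. Applying (8) to $(I,P_\tau)$ gives $h_t(I,P_\tau)-h_t(\tilde D,P_\tau)\to0$. By the uniform Lipschitz continuity in the second argument,
$$\limsup_{t\downarrow0}|h_t(D,P)-h_t(I,P)|=O(1/\tau)\quad\text{as }\tau\to\infty .$$
The left side is therefore zero. Finally, $I+tV$ commutes with $tV$. So (P1) and (6) give $\Xi_t(I,V)\to\frac1p\mathrm{Trace}|V|^p$ locally uniformly, and hence $h_t(I,P)\to h(P)$. **QED**

We need a compactness property. If $z_0$ is a zero of $\Theta$, then (P2) forces the derivatives of $\Theta$ of order at most $k$ to vanish at $z_0$. For $\|z_0\|\le2$, (P3) shows that the functions
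$$z\mapsto t^{-p}\Theta(z_0+tz),\qquad\|z\|\le2/t,\tag{9}$$
have $k$th derivatives with a common Hölder constant. Thus every sequence of them with $t\downarrow0$ has a subsequence that converges in $C^k$ on bounded sets.

Let $E_1=\mathrm{diag}(1,0)$ and $E_2=\mathrm{diag}(0,1)$. Let $\mathcal K$ be the set of $\gamma\in C^k(S^2)$ such that

- (i) $c_1\|V\|^p\le\gamma(V)\le c_2\|V\|^p$, and $\nabla^k\gamma$ is $(p-k)$-Hölder with constant $c_3$;
- (ii) $\gamma^*(P)=h(P)$ for $P\succeq0$;
- (iii) $\gamma(uE_1+yE_2)=\gamma(uE_1)+\gamma(yE_2)$ for all $u,y\in\Re$.

We fix $c_3$ so that all subsequential limits of $\Xi_t(D,\cdot)$ with $D\succ0$ and $\|D\|\le2$ satisfy (i). These limits satisfy (ii) by Lemma 4.2. By (P1), they satisfy (iii) in an eigenbasis of $D$. The set $\mathcal K$ is compact under locally uniform convergence.

**Lemma 4.3** *Let $P_\beta=\begin{bmatrix}1&\beta\\\beta&0\end{bmatrix}$. As $\beta\to0$, uniformly in $\gamma\in\mathcal K$,*
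$$\tfrac1\sigma+\beta^2+c|\beta|^{2\sigma}\le\gamma^*(P_\beta)\le\tfrac1\sigma+\beta^2+o(\beta^2).\tag{10}$$

**Proof.** We have $P_\beta=(1+\lambda)\Pi_1-\lambda\Pi_2$, where $\lambda=\beta^2+O(\beta^4)$ and the spectral projections satisfy $\Pi_i\to E_i$. Also,
$$h((1+\lambda)\Pi_1)=\tfrac1\sigma+\beta^2+O(\beta^4).$$

By (ii), $\gamma^*$ is differentiable at each $P\succ0$, so the maximizer for $P$ is $P^{\sigma-1}$. It follows that $\gamma(V)=\frac1p\mathrm{Trace}\,V^p$ for $V\succ0$, and hence for $V\succeq0$.

Put $V_1=(1+\lambda)^{\sigma-1}\Pi_1$. The function $s\mapsto\gamma(V_1+s\Pi_2)-\gamma(V_1)$ equals $s^p/p$ for $s\ge0$. Its derivatives up to order $k$ therefore vanish at $0$, and by (i) it is at most $c'|s|^p$ for all $s$. Testing the conjugate with $V_1-s\Pi_2$ gives
$$\gamma^*(P_\beta)\ge h((1+\lambda)\Pi_1)+\max_{s\ge0}(\lambda s-c's^p)=h((1+\lambda)\Pi_1)+c\lambda^\sigma .$$
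This proves the lower bound.

If $V$ is a maximizer for $P_\beta$, then
$$\gamma^*(P_\beta)\le h((1+\lambda)\Pi_1)-\lambda\langle\Pi_2,V\rangle .$$
So it suffices to show that $V\to E_1$ uniformly in $\gamma$. By compactness, we need only check that $E_1$ is the only maximizer for $P=E_1$, for each $\gamma\in\mathcal K$.

Let $V$ be such a maximizer. Then $h(P)-\langle P,V\rangle$ is minimized over $P\succeq0$ at $E_1$. Scaling $E_1$ gives $V_{11}=1$, and rotating it gives $V_{12}=0$. Now (iii) and (i) give $V_{22}=0$. **QED**

By (9), with $z_0=(E_1,0)$, we can fix $t_j\downarrow0$ such that
$$\Xi_{t_j}(E_1+t_jdE_2,V)\to\Omega_d(V)$$
in $C^3$ on bounded sets of $(d,V)\in\Re\times S^2$. The limit $\Omega_d$ obeys (7) with $V_0=d_-E_2$, where $d_-=\max\{-d,0\}$.

**Lemma 4.4** *For every $d\in\Re$, we have $\Omega_d^*(\rho E_1)=\rho^\sigma/\sigma$ for $\rho>0$, and (10) holds with $\Omega_d^*$ in place of $\gamma^*$.*

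**Proof.** It suffices to show that, whenever $P_{22}=0$, there are $\gamma_\pm\in\mathcal K$ with
$$\gamma_+^*(P)\le\Omega_d^*(P)\le\gamma_-^*(P).\tag{11}$$

For $\delta>0$, let $P^\pm=P\pm\delta E_2$ and $D^\pm=E_1\pm\tau P^\pm$. Since $D^\pm_{22}=\tau\delta$ and $D_{12}^\pm=O(\tau)$, we can choose $\tau\in(0,\delta)$ so that $D^\pm\succ0$ and $\|D^\pm\|\le 2$. Put
$$D_j=E_1+t_jdE_2,\qquad P_j^\pm=P^\pm\mp(t_jd/\tau)E_2.$$
Then $D^\pm=D_j\pm\tau P_j^\pm$, so Lemma 4.1 gives
$$h_{t_j}(D^+,P_j^+)\le h_{t_j}(D_j,P_j^+),\qquad h_{t_j}(D_j,P_j^-)\le h_{t_j}(D^-,P_j^-).$$
Along a subsequence, $\Xi_{t_j}(D^\pm,\cdot)$ converge to functions $\gamma_{\pm,\delta}$, and we obtain
$$\gamma_{+,\delta}^*(P^+)\le\Omega_d^*(P^+),\qquad\Omega_d^*(P^-)\le\gamma_{-,\delta}^*(P^-).$$
As $\delta\downarrow0$, we have $D^\pm\to E_1$, so their spectral projections tend to $E_1$ and $E_2$. Subsequential limits $\gamma_\pm$ of $\gamma_{\pm,\delta}$ therefore lie in $\mathcal K$ and satisfy (11). **QED**

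**Theorem 4.1** *Let $p>3$, and let $\psi:\Re^2\to\Re$ be any function for which $\psi(1+y,y)/|y|^p$ has a finite positive limit as $y\to0$. This includes $\psi=|\phi|^p/p$. Then $\psi$ has no faithful extension of order $p$ to $S^2\times S^2$. This remains true if (P4) is required only for strongly monotone affine $F$.*

**Proof.** Suppose $\Theta$ is such an extension. After scaling, (6) holds. Only strongly monotone affine maps were used in Lemma 4.1, so the lemmas above apply.

Write $V=\begin{bmatrix}u&b\\b&y\end{bmatrix}$. By (P1), $\Omega_d(V)$ is even in $b$ and is additive when $b=0$. Taylor's formula gives, on bounded sets,
$$\Omega_d(V)=|u|^p/p+\omega(d,y)+b^2q(d,u,y)+O(|b|^3).\tag{12}$$
Here $c_1|y-d_-|^p\le\omega(d,y)\le c_2|y-d_-|^p$. The function $q=\frac12\partial_b^2\Omega_d|_{b=0}$ is $C^1$, because $(d,V)\mapsto\Omega_d(V)$ is $C^3$.

Fix $d$. A maximizer for $P=E_1$ is a subgradient of $\Omega_d^*$ at $E_1$. By Lemma 4.4, it has $u=1$ and $b=0$, and then $y=d_-$ by (12). Hence the maximizers $(u,b,y)$ for $P_\beta$ tend to $(1,0,d_-)$ as $\beta\to0$.

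Let $q_d=q(d,1,d_-)$. Testing with $(1,\beta,d_-)$ gives
$$\Omega_d^*(P_\beta)\ge\tfrac1\sigma+(2-q_d)\beta^2+O(|\beta|^3).$$
So $q_d\ge1$, by the upper bound in (10). At a maximizer, (12) gives
$$\tfrac1\sigma\le\Omega_d^*(P_\beta)\le\tfrac1\sigma-c(u-1)^2-c_1|y-d_-|^p+2\beta b-b^2q(d,u,y)+O(|b|^3).$$
Since $b\to0$ and $q(d,u,y)\to q_d\ge1$, this forces $b=O(|\beta|)$. Using $2\beta b-b^2q\le\beta^2/q$, we get
$$\Omega_d^*(P_\beta)\le\frac1\sigma-c(u-1)^2-c_1|y-d_-|^p+\frac{\beta^2}{q(d,u,y)}+O(|\beta|^3).\tag{13}$$
The lower bound in (10) now gives $q_d\le1$. Thus $q_d=1$ for every $d$.

This means that the $C^1$ function $(d,y)\mapsto q(d,1,y)$ equals one on the two rays from the origin with directions $(1,0)$ and $(-1,1)$. Its gradient at the origin is therefore zero. So, for $d=0$, the maximizers satisfy
$$1/q(0,u,y)\le1+c'|u-1|+\eta_\beta|y|,\qquad\text{where }0\le\eta_\beta\to0 .$$
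Insert this in (13) and maximize over $u$ and $y$. Since $2\sigma<3$,
$$\Omega_0^*(P_\beta)\le\tfrac1\sigma+\beta^2+O(\beta^4)+O\big((\eta_\beta\beta^2)^\sigma\big)+O(|\beta|^3)=\tfrac1\sigma+\beta^2+o(|\beta|^{2\sigma}).$$
This contradicts the lower bound in (10). **QED**

Theorem 3.2 shows that, for $p>3$, we can keep everything except (P3). We finish by keeping everything except (P4).

**Proposition 4.1** *For every $n$ and $p>1$, there is a function on $S^n\times S^n$ with properties (P1), (P2), (P3) and (P5), where $\psi=|\phi|^p/p$.*

**Proof.** Let
$$M(\zeta)=X+Y+2\zeta I-((X-Y)^2+2\zeta^2I)^{1/2}.$$
For real $s<t$,
$$(2-\sqrt2)(t-s)I\preceq M(t)-M(s)\preceq(2+\sqrt2)(t-s)I .$$
So $\lambda_i(M(t))$ has a unique real zero $r_i=r_i(X,Y)$, and $|\lambda_i(M(t))|$ is comparable to $|t-r_i|$. The $r_i$ are continuous and positively homogeneous of degree one. We take $\Theta=\sum_i|r_i|^p/p$.

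This function is orthogonally invariant, and for diagonal $X,Y$ the $r_i$ are the numbers $\phi(X_{ii},Y_{ii})$ in some order. This is (P1). Since $M(0)=2N$, (P2) holds. Near a pair $(\bar X,0)$ with $\bar X\succ0$, we have $M(t)=2Y+2tI+O(t^2)$. Hence $r_i=-\lambda_i(Y)+O(\|Y\|^2)$, which gives (P5).

For (P3), let $\mathcal U=\{\zeta\in\mathbb C:1/4<|\mathrm{Re}\,\zeta|<4,\ |\mathrm{Im}\,\zeta|<\delta\}$, with $\delta$ small. All derivatives of positive order of $(d^2+2\zeta^2)^{1/2}$ are bounded for $(d,\zeta)\in\Re\times\mathcal U$. By the Daleckii-Krein formulas, the same holds for $M$ as a function of $(X,Y,\zeta)$. Since $M(t+\mathrm is)=M(t)+\mathrm is\,\partial_\zeta M(t)+O(s^2)$ and $\partial_\zeta M(t)\succeq(2-\sqrt2)I$, we can choose $\delta$ so that
$$\|M(\zeta)^{-1}\|_{\rm op}\le2/|\mathrm{Im}\,\zeta|\qquad\text{on }\mathcal U\setminus\Re,$$
for all $X,Y$. The zeros of $\det M$ in $\mathcal U$ are thus the $r_i$ lying there, counted with multiplicity.

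We now use the Helffer-Sjöstrand device [4, Chapter 8]. Extend $g_0$ to $\tilde g\in C_c^\infty(\mathcal U)$ with $\bar\partial\tilde g=O(|\mathrm{Im}\,\zeta|^l)$ for every $l$. The Cauchy-Pompeiu formula, applied to the logarithmic derivative of $\det M$, gives
$$\sum_ig_0(r_i)=-\frac1\pi\int_{\mathcal U}\bar\partial\tilde g(\zeta)\,\mathrm{Trace}\big(M(\zeta)^{-1}\partial_\zeta M(\zeta)\big)\,dA(\zeta),$$
where $dA$ is area measure. Each derivative of the trace in $(X,Y)$ is bounded by a constant times a power of $1/|\mathrm{Im}\,\zeta|$, uniformly in $X,Y$. So the left side has bounded derivatives of all orders, and Lemma 2.1 gives (P3). **QED**

For $n=1$, this function coincides with $\Psi_p$, so the scalar function $|\phi|^p/p$ has all five properties for every $p>1$. By Theorems 3.2 and 4.1, it has faithful extensions of order $p$ to matrices of every size if and only if $p\le3$.
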